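# Wiretapped Commitment over Degraded and Correlated Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wiretapped commitment, a committer Alice commits to a string with a receiver Bob over a noisy broadcast channel whose second output goes to an eavesdropper Eve. In the *2-private regime*, where Eve may collude with either party, the capacity was known for binary symmetric channels with independent noise. We determine it for every physically degraded channel with finite alphabets, and for an explicit class of binary symmetric broadcast channels with correlated noise. Colluding parties are assumed to share their observations as they arrive. For the degraded binary symmetric channel, the capacity is discontinuous in Eve's noise, and a conjecture of Yadav, Mamindlapally and Budkuley fails.

In the *1-private regime*, where there is no collusion, we determine the capacity of every finite wiretap channel whose channel to Bob is non-redundant. All our converses are strong converses, and they allow arbitrary public interaction.

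## I. Introduction

*Commitment*, introduced by Blum [1], lets Alice fix a string now and disclose it later. Bob should learn nothing about the string before it is disclosed, and Alice should be unable to change it. Consider a sealed bid sent over a wireless link that Eve also receives. If Eve joins Bob, he gains a second look at the bid. If she joins Alice, and her noise is correlated with Bob's, then Alice learns something about where Bob's errors lie and can use this to alter the bid. We study how much commitment rate these two coalitions cost.

Crépeau and Kilian [2] showed that noisy channels permit information-theoretically secure commitment. Winter *et al.* [3] proved that the commitment capacity of a non-redundant discrete memoryless channel is $\max_P H(X|Y)$. Later work gave the adversary some control over the noise, as in unfair noisy channels [4], [5], reverse elastic channels [6] and unstructured noise [7]. Chou and Bloch [8] treated several committers and several verifiers.

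The closest work is that of Yadav, Mamindlapally and Budkuley [9], who defined wiretapped commitment by analogy with wiretapped oblivious transfer [10]. For binary symmetric broadcast (BS-BC) channels with crossover probabilities $p$ to Bob and $q$ to Eve, they proved two results. The 1-private capacity is $\min\{H(p),H(q)\}$, provided that the public transcript is independent of Bob's output given the input. The 2-private capacity is $H(p)+H(q)-H(p\circledast q)$, provided that the two noises are independent. They left open both the removal of the first proviso and the 2-private capacity of the degraded BS-BC. We settle both questions. Our contributions are as follows.

- For every finite wiretap channel, we give single-letter lower and upper bounds on the 2-private capacity, for coalitions that share observations as they arrive (Theorem 2). The bounds coincide for all physically degraded channels (Theorem 3).
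- We show that they also coincide for a class of BS-BC channels that includes the independent, the degraded and the reversely degraded ones (Theorem 4). Part of the BS-BC class remains open; see Section VI.
- For the degraded BS-BC, we find exactly when collusion reduces the capacity, and show that the capacity jumps at that threshold. The optimal input need not be uniform (Corollary 3).
- We find the 1-private capacity whenever the channel to Bob is non-redundant, with no restriction on the transcript (Theorem 1).

The main new tool is an attack on arbitrary interactive protocols. Alice and Eve never select a codeword. They track the posterior distribution of an imaginary honest committer and choose each channel input from it, somewhat as in posterior matching for feedback coding [11].

The other tools come from earlier work. The two-round hash challenge is due to Damgård *et al.* [4]. Crépeau *et al.* [5] bounded the commitment rate by showing that a noisy version of the input determines the string. The conditional independence property of public discussion is standard in secret key agreement [12], [13]. Our change of measure follows the hypothesis testing converses of [14], [15].

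**Organization of the paper:** Section II fixes notation, and Section III describes the model. Section IV states the results, which are proved in Section V. Section VI discusses what remains open. Auxiliary proofs are in the Appendix.

## II. Notation and Preliminaries

Upper case letters denote random variables, calligraphic letters denote alphabets, and boldface letters denote vectors of length $n$. We write $X^i=(X_1,\dots,X_i)$. Logarithms are to base 2. For numbers in $[0,1]$, $H(\cdot)$ is the binary entropy, $d(\cdot\|\cdot)$ is the binary divergence, and $p\circledast q=p(1-q)+q(1-p)$.

We will use the bound $\sum_u P(u)\log^2P(u)\le 2|\mathcal U|$, which holds for every distribution $P$ on a finite set $\mathcal U$. The average conditional min-entropy is $\tilde H_\infty(X|D)=-\log\sum_d\max_xP_{X,D}(x,d)$.

**Definition 1 ($t$-universal hash functions).** A family of functions is $t$-universal if a uniformly chosen member maps any $t$ distinct points to independent uniform values.

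**Lemma 1 (Leftover hashing [16, Lemmas 2.2 and 2.4]).**

1. If $B$ takes at most $2^k$ values, then $\tilde H_\infty(X|D,B)\ge\tilde H_\infty(X|D)-k$.
2. Let $\mathrm{Ext}$ be drawn, independently of $(X,D)$, from a 2-universal family with range $\{0,1\}^l$. Let $U_l$ be an independent uniform $l$-bit string. Then the statistical distance between $(\mathrm{Ext}(X),\mathrm{Ext},D)$ and $(U_l,\mathrm{Ext},D)$ is at most $\frac12\sqrt{2^{\,l-\tilde H_\infty(X|D)}}$.

## III. System Model and Problem Description

We use the model of [9], with general finite alphabets.

**Definition 2 (Wiretap channel).** A wiretap channel is a memoryless channel $W(y,z|x)$ on finite alphabets. Alice chooses $x$, Bob receives $y$, and Eve receives $z$. Its marginal and conditional laws are written $W(y|x)$, $W(z|x)$, $W(y|x,z)$ and $W(z|x,y)$.

The channel is *physically degraded* if $W(z|x,y)$ does not depend on $x$, and *reversely degraded* if $W(y|x,z)$ does not depend on $x$. The channel to Bob is *non-redundant* if no row of $W_{Y|X}$ is a convex combination of the other rows.

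**Definition 3 (BS-BC wiretap channels).** A BS-BC$(p,q)$, where $0<p,q<1/2$, is a binary wiretap channel whose marginals to Bob and Eve are BSC$(p)$ and BSC$(q)$.

It is *additive* if $Y=X\oplus N_Y$ and $Z=X\oplus N_Z$, with $(N_Y,N_Z)$ independent of $X$. An additive channel is specified by $r=\mathbb P(N_Y=N_Z=1)\in[0,\min\{p,q\}]$.

The independent channel (I-BS-BC) has $r=pq$. In the degraded channel (D-BS-BC), $Z$ is obtained by passing $Y$ through a BSC$(\theta)$ with $0\le\theta<1/2$. Then $q=p\circledast\theta$ and $r=p(1-\theta)$.

**Definition 4 (Commitment protocol).** In an $(n,R)$-protocol, Alice holds a uniform string $C\in\{0,1\}^{\lceil nR\rceil}$. Alice and Bob hold private keys $K_A$ and $K_B$. These three variables are discrete and independent.

(a) *Commit phase:* Alice uses $W$ $n$ times. Before, between and after these uses, Alice and Bob exchange finitely many messages over an authenticated noiseless link, which Eve can read. Each input or message is a function of what its sender has seen so far, and the order of moves is determined by the public transcript. Let $M$ be the full transcript and $M_i$ the part preceding use $i$. The final views are
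$$V_A=(C,K_A,\mathbf X,M),\qquad V_B=(K_B,\mathbf Y,M),\qquad V_E=(\mathbf Z,M).$$

(b) *Reveal phase:* Alice announces an opening $(\tilde c,\tilde{\mathbf x})$. Bob accepts it if his test gives $T(\tilde c,\tilde{\mathbf x},V_B)=1$.

**Definition 5 (Security guarantees).** A protocol is

- *$\epsilon$-sound* if $\mathbb P(T(C,\mathbf X,V_B)\ne1)\le\epsilon$ when Alice and Bob are honest;
- *$\epsilon$-secure* if $I(C;V_E)\le\epsilon$ when Alice and Bob are honest;
- *$\epsilon$-1-concealing* if $I(C;V_B)\le\epsilon$ for an honest Alice and every strategy of Bob;
- *$\epsilon$-2-concealing* if $I(C;V_B,V_E)\le\epsilon$ for an honest Alice and every joint strategy of Bob and Eve;
- *$\epsilon$-1-binding* (resp. *$\epsilon$-2-binding*) if every strategy of Alice (resp. of Alice and Eve together) has probability at most $\epsilon$ of producing two openings with different strings that both pass an honest Bob's test.

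For $k\in\{1,2\}$, a rate $R$ is achievable under $k$-privacy if, for every $\epsilon>0$ and all large $n$, some $(n,R)$-protocol is $\epsilon$-sound, $\epsilon$-secure, $\epsilon$-$k$-concealing and $\epsilon$-$k$-binding. The supremum of these rates is the capacity $\mathbb C_k$.

**Remark 1 (Collusion).** Throughout, a coalition acts as one party during the whole protocol. In particular, a colluding Alice sees Eve's $i$-th output before her next move. This is how we read the arbitrary colluding behaviour allowed in [9], and the converse in Section V-B relies on it.

If Eve could hand over her view only after the commit phase, all our lower bounds would still hold. So would the upper bound $\max_PH(X|Y,Z)$ of [9]. Every result below that equates $\mathbb C_2$ with this last quantity is therefore valid under either reading.

**Definition 6 (Strong converse).** Let $\epsilon_s$ and $\epsilon_b$ be the smallest soundness and $k$-binding parameters of a protocol. Its *leakage* is $\max\{I(C;V_B),I(C;V_E)\}$ if $k=1$ and $I(C;V_B,V_E)$ if $k=2$, computed in the honest execution. A number $\rho$ is a *strong converse bound* if every sequence of $(n,R)$-protocols with $R>\rho$ and leakage $o(n)$ satisfies
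$$\epsilon_b\ge(1-\epsilon_s)^2-o(1).$$
This implies $\mathbb C_k\le\rho$. We say that the strong converse holds if $\mathbb C_k$ is itself such a bound.

## IV. Our Main Results

A subscript $P$ on an entropy means that $(X,Y,Z)\sim P(x)W(y,z|x)$.

**Theorem 1 (Capacity under 1-privacy).** If the channel to Bob is non-redundant, then
$$\mathbb C_1=\max_P\min\{H_P(X|Y),H_P(X|Z)\},\tag{1}$$
and the strong converse holds.

The proof is in Sections V-A and V-C. For a BS-BC$(p,q)$, the uniform input maximizes both terms. Hence $\mathbb C_1=\min\{H(p),H(q)\}$ without the assumption $M-\mathbf X-\mathbf Y$ of [9].

Chou and Bloch [8, Theorem 3] obtained an expression of the form (1) in a different model. There, every receiver is a verifier with a non-redundant channel, and binding is required toward each of them. Here Eve verifies nothing and her channel is arbitrary.

For 2-privacy, we first describe how Alice and Eve can cheat on one channel use. They see $S=(X',Z')$, the actual input and Eve's actual output. This pair lies in $\mathcal S=\{(x',z'):W(z'|x')>0\}$. They then claim that the input was $X$.

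**Definition 7 (Forgery).** A *$P$-forgery* is a law of $(X,S,Y)$ of the form
$$Q(x')\,W(y,z'|x')\,K(x|x',z')$$
whose $(X,Y)$-marginal is $P(x)W(y|x)$. Here $Q$ is any input distribution and $K$ is any channel. A *completion* of the forgery adjoins a variable $Z$ so that $(X,Y,Z)\sim P(x)W(y,z|x)$.

Every forgery satisfies $X-S-Y$. It is determined by its $(X,S)$-marginal $J$, which ranges over the distributions satisfying
$$\sum_xJ(x,x',z')=W(z'|x')\sum_{x,z}J(x,x',z),\qquad \sum_sJ(x,s)W(y|s)=P(x)W(y|x).\tag{2}$$
The *truthful* choice $S=(X,Z)$ is always a completed forgery. Define
$$\Gamma(P)=\max_{P\text{-forgeries}}H(X|S),\qquad \Psi(P)=\min_{\text{completed }P\text{-forgeries}}I(X;S|Y,Z).\tag{3}$$

The constraints (2) are linear in $(P,J)$, and $H(X|S)$ is concave and continuous in $J$. Hence $\Gamma$ is concave and upper semicontinuous. A finite concave function on a simplex is also lower semicontinuous [17, Theorem 10.2], so $\Gamma$ is continuous. Finally, let
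$$L(W)=\max_P\,[H_P(X|Y,Z)-\Gamma(P)],\qquad U(W)=\sup_P\Psi(P),$$
$$\kappa=\min_y\sum_z\ \min_{x:\,W(y|x)>0}W(z|x,y)\in[0,1],$$
where $y$ ranges over the outputs that can occur.

**Theorem 2 (Bounds under 2-privacy).** For every wiretap channel, with collusion as in Remark 1,
$$L(W)\le\mathbb C_2\le U(W)\le\max_P\,[H_P(X|Y,Z)-\kappa\,\Gamma(P)].\tag{4}$$
Moreover, $U(W)$ is a strong converse bound.

The proof is in Sections V-B and V-C. A physically degraded channel has $\kappa=1$ and $H_P(X|Y,Z)=H_P(X|Y)$. The two ends of (4) then agree, which gives our main capacity result.

**Theorem 3 (Capacity of degraded channels under 2-privacy).** For every physically degraded wiretap channel, with collusion as in Remark 1,
$$\mathbb C_2=\max_P\,[H_P(X|Y)-\Gamma(P)]=\max_P\ \min_{P\text{-forgeries}}I(X;S|Y),\tag{5}$$
and the strong converse holds.

Theorem 3 needs no non-redundancy assumption. Theorem 2 also tells us when the upper bound of [9] is tight.

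**Corollary 1.** If $\Gamma$ vanishes at some maximizer of $H_P(X|Y,Z)$, then $\mathbb C_2=\max_PH_P(X|Y,Z)$. When $\kappa>0$, this condition is also necessary.

Both statements follow from (4), since the maxima there are attained.

We next turn to binary channels, which need not be degraded or additive. Put
$$\eta_{xz}=W(Y=1|X=x,Z=z),\qquad\zeta_{xy}=W(Z=1|X=x,Y=y).$$

**Theorem 4 (Capacity of BS-BC channels under 2-privacy).** Consider a BS-BC$(p,q)$, with collusion as in Remark 1, that satisfies one of the following conditions:

- **(a)** $\max_z\eta_{0z}<\min_z\eta_{1z}$;
- **(b)** $\eta_{00}<\eta_{11}$, and $\eta_{0z}\le\eta_{1z}$ for both $z$, and $\zeta_{0y}\le\zeta_{1y}$ for both $y$;
- **(c)** $\eta_{1z}\le\eta_{0z}$ for both $z$.

Then the strong converse holds, and
$$\mathbb C_2=L(W)=\sup_{\pi\in[0,1],\ \lambda,\mu\in\mathbb R}\Big\{H(X|Y,Z)+\pi\big(\lambda+\mu(1-p)\big)-\mathbb E\log\big(1+2^{\lambda+\mu\eta_{XZ}}\big)\Big\},\tag{6}$$
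where the input $X$ is Bernoulli$(\pi)$. In case (a) this equals $\max_PH_P(X|Y,Z)$, and in case (c) it equals $0$.

Furthermore, every BS-BC that violates (a) and has $\kappa>0$ satisfies $\mathbb C_2<\max_PH_P(X|Y,Z)$.

For additive channels, the conditions become intervals in $r$.

**Corollary 2 (Additive BS-BC).** Let
$$r_0=p-\frac{1-q}2,\qquad r_Y=\frac{p(1-p-q)}{1-2p},\qquad r_Z=\frac{q(1-p-q)}{1-2q}.$$

1. If $r_0<r<q/2$, then $\mathbb C_2=H(N_Y,N_Z)-H(p+q-2r)$.
2. If $q/2\le r\le r_Y$, then $\mathbb C_2$ is given by (6).
3. If $r\ge r_Z$, then $\mathbb C_2=0$.

These cases cover every possible $r$ when $q>2p$. They also do so when $q\le p$ and $2p+q<1$.

The point $r=pq$ lies in the first case and gives [9, Theorem 2]. The points $r=r_Y$ (for $q\ge p$) and $r=r_Z$ (for $q\le p$) are the degraded and the reversely degraded channels.

**Corollary 3 (Capacity of D-BS-BC under 2-privacy).** For the D-BS-BC:

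1. If $\theta>p$, then $\mathbb C_2=H(p)$.
2. If $\theta=p$, then $\mathbb C_2=H(p)-2p(1-p)$.
3. If $\theta<p$, then $\mathbb C_2$ is given by (6). It is less than $H(p)$, and it vanishes exactly when $\theta=0$.
4. If $\theta=p/2$ and $p$ is small enough, the uniform input does not attain the maximum in (5).

Theorem 4 and these two corollaries are proved in Section V-D.

**Remark 2.** Section VI of [9] states that $H(p)+H(q)-H(p\circledast q)$ bounds the capacity of the D-BS-BC, and conjectures that the capacity is strictly smaller. This expression is less than $H(p)$, so the capacity exceeds it for every $\theta>p$. For $p=0.1$ and $\theta=0.2$, the expression is about $0.405$ and the capacity is about $0.469$.

The conjecture can also be read as referring to the general bound $\max_PH_P(X|Y,Z)=H(p)$. In that form it is true exactly when $\theta\le p$.

## V. Proofs

### A. 1-privacy converse analysis

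Fix a protocol and consider its honest execution. Let $\Omega=(C,K_A)$. The tuple $\Theta=(\Omega,K_B,\mathbf Y,\mathbf Z)$ determines the whole execution.

At any stage with $j$ completed channel uses and current transcript $m$,
$$\mathbb P(\omega,k_B,m,y^j,z^j)=P(\omega)\,\chi_A(\omega,m)\;P(k_B)\,\chi_B(k_B,y^j,m)\prod_{i\le j}W(y_i,z_i|x_i).\tag{7}$$
Here $x_i=x_i(\omega,m)$. The indicators $\chi_A$ and $\chi_B$ check that Alice's and Bob's messages in $m$ follow the protocol. For fixed $(x^j,m)$, the right side is a function of $\omega$ times a function of $(k_B,y^j,z^j)$. Hence, at every stage,
$$\Omega-(X^j,\text{transcript})-(K_B,Y^j,Z^j).\tag{8}$$

Both converses use the next two lemmas. In them, $\Sigma$ is a discrete variable jointly distributed with $\Theta$. The guess $\hat C$ is drawn from $P_{C|\Sigma,M}$, independently of $\Theta$ given $(\Sigma,M)$.

**Lemma 2.** Suppose that $\Omega-(\Sigma,M)-V_B$. Suppose also that a cheating committer can run the commit phase against an honest Bob and obtain a variable whose joint law with $V_B$ is that of $(\Sigma,V_B)$. Then
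$$\epsilon_b\ge(1-\epsilon_s)^2-\mathbb P(\hat C=C).$$

**Lemma 3.** Let $V$ be a function of $\Theta$ that includes $M$. Let $\Phi(\sigma|v)$ be any conditional distribution, and put $\Lambda=\log\big(P(\Sigma|\Theta)/\Phi(\Sigma|V)\big)$. For every real $\lambda$ and every $\tau>0$,
$$\mathbb P(\hat C=C,\ \Lambda\le\lambda)\le2^{\lambda+\tau-nR}+\frac{I(C;V)+1}{\tau}.$$

The proofs are in Appendix A.

Let $\rho$ be the right side of (1). Consider protocols of rate $R>\rho+2\delta$, where $\delta>0$, with leakage $o(n)$. Take $\Sigma=\mathbf X$. By (8), Lemma 2 applies to an Alice who follows the commit phase honestly.

Let $P_i$ be the conditional law of $X_i$ given $(X^{i-1},M_i)$. Let $P_i(x|y)$ and $P_i(x|z)$ be the posteriors that it induces through $W$. Apply Lemma 3 twice: with $V=V_B$ and $\Phi=\prod_iP_i(x_i|y_i)$, and with $V=V_E$ and $\Phi=\prod_iP_i(x_i|z_i)$. Both products are distributions in $\mathbf x$, because $P_i$ depends only on $(x^{i-1},m)$. The two versions of $\Lambda$ are
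$$\Lambda_Y=-\sum_i\log P_i(X_i|Y_i),\qquad\Lambda_Z=-\sum_i\log P_i(X_i|Z_i).$$

By (8), $P_i$ is also the law of $X_i$ given $(X^{i-1},Y^{i-1},Z^{i-1},M_i)$. Given this history, the $i$-th terms have means $H_{P_i}(X|Y)$ and $H_{P_i}(X|Z)$, and second moments at most $2|\mathcal X|$. Chebyshev's inequality for martingales shows that, with probability $1-O(1/n)$,
$$\min\{\Lambda_Y,\Lambda_Z\}\le\min\Big\{\sum_iH_{P_i}(X|Y),\sum_iH_{P_i}(X|Z)\Big\}+n\delta\le n(\rho+\delta).$$
The last step uses the concavity of both entropies in the input law, at the common average $\frac1n\sum_iP_i$.

Taking $\lambda=n(\rho+\delta)$ and $\tau=n\delta$, we obtain
$$\mathbb P(\hat C=C)\le2\cdot2^{n(\rho+2\delta-R)}+\frac{I(C;V_B)+I(C;V_E)+2}{n\delta}+O(1/n)\to0.$$
Since $\delta$ is arbitrary, Lemma 2 shows that $\rho$ is a strong converse bound.

### B. 2-privacy converse analysis

We attach to the honest execution a sequence $\Sigma$ built from forgeries. We show that Alice and Eve can generate this sequence, and that it does not reveal $C$ when $R>U(W)$.

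*Step 1: One channel use.* Fix $\delta\in(0,1)$. For each $P$, define a law $J_P$ of $(X,\Sigma,Y,Z)$, with $\Sigma=(F,S)$, as follows. The flag $F$ is Bernoulli$(\delta)$. If $F=0$, use a completed $P$-forgery attaining $\Psi(P)$. If $F=1$, use the truthful one. The flag is needed only for Lemma 4 below. This law has five properties:

- (P1) $(X,Y,Z)\sim P(x)W(y,z|x)$, independently of $F$.
- (P2) $J_P(y|x,\sigma)=W(y|s)$ for $\sigma=(f,s)$.
- (P3) Given $(F,X')$, the pair $(Y,Z')$ has law $W(\cdot,\cdot|X')$.
- (P4) If $F=1$, then $X'=X$.
- (P5) $I(X;\Sigma|Y,Z)=I(X;S|Y,Z,F)\le U(W)+\delta\log|\mathcal X|$.

*Step 2: The extended execution.* Run the protocol honestly and define $\Sigma_1,\dots,\Sigma_n$ recursively. Now let $P_i$ be the conditional law of $X_i$ given $(\Sigma^{i-1},M_i)$. After use $i$, draw
$$\Sigma_i\sim J_{P_i}(\cdot|X_i,Y_i,Z_i)$$
with fresh randomness. Conditional laws on null events are fixed arbitrarily. The variables $\Sigma_i$ do not affect the protocol.

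Multiply (7) by the conditional laws of the $\Sigma_i$, and sum over $z^j$. By (P1) and (P2), at every stage,
$$\begin{aligned}\mathbb P(\omega,k_B,m,y^j,\sigma^j)={}&\Big[P(\omega)\chi_A(\omega,m)\prod_{i\le j}J_{P_i}(\sigma_i|x_i)\Big]\\&\times\Big[P(k_B)\chi_B(k_B,y^j,m)\prod_{i\le j}W(y_i|s_i)\Big].\end{aligned}$$
Each $P_i$ is a function of $(\sigma^{i-1},m)$, and each $x_i$ is a function of $(\omega,m)$. Therefore, at every stage,
$$\Omega-(\Sigma^j,\text{transcript})-(K_B,Y^j).\tag{9}$$

*Step 3: The attack.* Alice and Eve keep only $\Sigma^j$ and the transcript. They act as follows.

(A1). When Alice must send a public message, they draw it from its conditional law, in the extended execution, given $\Sigma^j$ and the current transcript.

(A2). At channel use $i$, they compute $P_i$ and draw $(F_i,X'_i)$ from its marginal under $J_{P_i}$. They transmit $X'_i$, observe Eve's output $Z'_i$, and set $\Sigma_i=(F_i,X'_i,Z'_i)$.

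We claim that $(\Sigma^j,\text{transcript},K_B,Y^j)$ has the same law in the attack as in the extended execution. The proof is by induction over the moves. Condition on the current value of this tuple.

- A message of Bob is the same function of the tuple in both experiments.
- An honest message of Alice is a function of $\Omega$ and the transcript. By (9), its conditional law is the one used in (A1).
- At use $i$, (9) shows that the honest input $X_i$ has conditional law $P_i$. So $(\Sigma_i,Y_i)$ has its marginal law under $J_{P_i}$. By (P3), step (A2) produces the same law.

This proves the claim. Together with (9), it shows that Lemma 2 applies with $\Sigma=\Sigma^n$.

*Step 4: The rate bound.* In Lemma 3, take $V=(V_B,V_E)$ and
$$\Phi(\sigma^n|v)=\prod_iJ_{P_i}(\sigma_i|y_i,z_i).$$
This is a distribution in $\sigma^n$, since $P_i$ depends only on $(\sigma^{i-1},m)$. Then
$$\Lambda=\sum_i\ell_i,\qquad\ell_i=\log\frac{J_{P_i}(\Sigma_i|X_i,Y_i,Z_i)}{J_{P_i}(\Sigma_i|Y_i,Z_i)}.$$

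**Lemma 4.** For fixed $\delta$, and uniformly over protocols,
$$\mathbb P\big(\Lambda>n(U(W)+\delta\log|\mathcal X|+\delta)\big)=O(1/n).$$

The proof is in Appendix B. Lemma 3 with $\tau=n\delta$ now gives
$$\mathbb P(\hat C=C)\le2^{n(U(W)+\delta\log|\mathcal X|+2\delta-R)}+\frac{I(C;V_B,V_E)+1}{n\delta}+O(1/n).$$
If $R>U(W)$ and the leakage is $o(n)$, this tends to zero for a small enough $\delta$. By Lemma 2, $U(W)$ is a strong converse bound.

*Step 5: The last inequality in (4).* By the definition of $\kappa$, there are channels $W_1$ and $W_0$ such that
$$W(z|x,y)=\kappa W_1(z|y)+(1-\kappa)W_0(z|x,y)$$
whenever $W(y|x)>0$. Take a forgery attaining $\Gamma(P)$. Complete it by drawing $Z$ from $W_B$, where $B$ is an independent Bernoulli$(\kappa)$ bit. Then
$$H(X|S,Y,Z)\overset{(a)}{\ge}H(X|S,Y,Z,B)\overset{(b)}{\ge}\kappa H(X|S,Y)\overset{(c)}{=}\kappa\Gamma(P).$$
Here,

- (a) holds because conditioning cannot increase entropy;
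- (b) keeps only the term $B=1$, in which $Z$ is generated from $Y$ alone;
- (c) uses $X-S-Y$.

Thus $\Psi(P)\le H_P(X|Y,Z)-\kappa\Gamma(P)$, as required.

### C. Achievability under 1-privacy and 2-privacy

The protocol has the two-challenge form of [4], [5]. What must be shown is that a first hash of rate just above $\Gamma(P)$ binds an adaptive coalition.

Fix $P$. Under 2-privacy, set $h=H_P(X|Y,Z)$ and $\gamma=\Gamma(P)$. Under 1-privacy, set $h=\min\{H_P(X|Y),H_P(X|Z)\}$ and $\gamma=0$.

One binding proof will cover both regimes. Indeed, 1-binding for $W$ is the same as 2-binding for the channel with $Z$ replaced by a constant. Every forgery for that channel satisfies
$$\sum_{x'}J(x'|x)W(y|x')=W(y|x)\qquad\text{whenever }P(x)>0.$$
Non-redundancy forces $X'=X$, so that channel has $\Gamma(P)=0=\gamma$. Under 1-privacy, all uses of $S$ and of (2) in this subsection refer to that channel.

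We may assume $h>\gamma$. For a small $\beta>0$, let
$$R=h-\gamma-5\beta,\quad l=\lceil nR\rceil,\quad l_1=\lceil n(\gamma+2\beta)\rceil,\quad l_2=\lceil n\beta\rceil,\quad t=\lceil\gamma/\beta\rceil+3.$$
By compactness, there is an $\alpha>0$ such that every distribution $J$ on $\mathcal X\times\mathcal S$ that satisfies each equation in (2) to within $2\alpha$ has
$$H(X|S)\le\gamma+\beta/2.\tag{10}$$

• *Commit Phase:*

(C1). Alice sends $\mathbf X$, drawn i.i.d. from $P$, over the wiretap channel.

(C2). Bob sends a random $G_1:\mathcal X^n\to\{0,1\}^{l_1}$ from a $t$-universal family. Alice replies with $G_1(\mathbf X)$.

(C3). Bob sends a random $G_2:\mathcal X^n\to\{0,1\}^{l_2}$ from a 2-universal family. Alice replies with $G_2(\mathbf X)$.

(C4). Alice draws $\mathrm{Ext}:\mathcal X^n\to\{0,1\}^l$ from a 2-universal family. She sends $\mathrm{Ext}$ and $\bar C=C\oplus\mathrm{Ext}(\mathbf X)$.

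A missing or malformed message is replaced by a fixed valid one.

• *Reveal Phase:*

(R1). Alice announces $(\tilde c,\tilde{\mathbf x})$.

(R2). Bob accepts if and only if all three of the following hold:

1. every entry of the joint type of $(\tilde{\mathbf x},\mathbf Y)$ is within $\alpha$ of $P(x)W(y|x)$;
2. $G_1(\tilde{\mathbf x})$ and $G_2(\tilde{\mathbf x})$ equal Alice's two replies;
3. $\tilde c=\bar C\oplus\mathrm{Ext}(\tilde{\mathbf x})$.

We now verify the security guarantees.

**1) $\epsilon$-sound.** An honest opening can fail only the type test. By Hoeffding's inequality, this has probability at most $2|\mathcal X||\mathcal Y|e^{-2n\alpha^2}$.

**2) $\epsilon$-concealing and $\epsilon$-secure.** Let $\mathbf D$ be the adversary's channel output. It is $(\mathbf Y,\mathbf Z)$ under 2-privacy, and $\mathbf Y$ or $\mathbf Z$ under 1-privacy. The pairs $(X_i,D_i)$ are i.i.d. with $H(X|D)\ge h$. Hence the event
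$$\mathcal E=\{P(\mathbf X|\mathbf D)\le2^{-n(h-\beta)}\}$$
fails with exponentially small probability. For large $n$, conditioned on $\mathcal E$, we have $\tilde H_\infty(\mathbf X|\mathbf D)\ge n(h-\beta)-1$.

However $G_1$ and $G_2$ are chosen, the adversary's view $V_0$ before (C4) is a function of $\mathbf D$, independent coins, and Alice's two replies. By Lemma 1, conditioned on $\mathcal E$,
$$\tilde H_\infty(\mathbf X|V_0)\ge n(h-\beta)-1-l_1-l_2\ge l+n\beta-4.$$
Let $\nu$ be the unconditional distance between $(\mathrm{Ext}(\mathbf X),\mathrm{Ext},V_0)$ and $(U_l,\mathrm{Ext},V_0)$. Lemma 1 gives $\nu\le2^{1-n\beta/2}+\mathbb P(\mathcal E^c)$. Then
$$I(C;\bar C,\mathrm{Ext},V_0)\overset{(a)}{\le}l-H(\mathrm{Ext}(\mathbf X)|\mathrm{Ext},V_0)\overset{(b)}{\le}\nu l+H(\nu)\to0.$$
Here,

- (a) holds because $C$ is independent of $(\mathbf X,\mathrm{Ext},V_0)$;
- (b) is Fano's inequality, applied to a maximal coupling of $\mathrm{Ext}(\mathbf X)$ and $U_l$ given $(\mathrm{Ext},V_0)$.

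**3) $\epsilon$-binding.** The coalition chooses its inputs $X'_i$ adaptively and obtains $\mathbf S=(\mathbf X',\mathbf Z')$. Let $\mathcal L(\mathbf S)$ be the set of all $\mathbf x\in\mathcal X^n$ such that
$$\Big|\frac1n\sum_i\mathbf 1\{x_i=x\}W(y|S_i)-P(x)W(y|x)\Big|\le2\alpha\qquad\text{for all }x,y.\tag{11}$$

An honest Bob's messages do not depend on $\mathbf Y$. So, given the coalition's whole view, the $Y_i$ are independent with laws $W(\cdot|S_i)$. An opening with $\tilde{\mathbf x}\notin\mathcal L(\mathbf S)$ violates (11) at some pair $(x,y)$. By Hoeffding's inequality, it passes the type test with probability at most $e^{-2n\alpha^2}$.

**Claim 1.** Except with exponentially small probability, at most one member of $\mathcal L(\mathbf S)$ agrees with both of Alice's replies.

The proof is in Appendix C. By the third test in (R2), two accepted openings with different strings have different vectors $\tilde{\mathbf x}$. Outside the exceptional event of Claim 1, one of these vectors is not in $\mathcal L(\mathbf S)$. Hence $\epsilon_b$ is exponentially small.

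Letting $\beta\to0$ and optimizing over $P$ completes the proofs of Theorems 1 and 2. ∎

### D. Evaluation for BS-BC wiretap channels under 2-privacy

*Proof of Theorem 4.* Let $\pi=P(1)$. If $\pi\in\{0,1\}$, then $H_P(X|Y,Z)=\Gamma(P)=\Psi(P)=0$. In cases (a)–(c) we therefore assume $0<\pi<1$.

BSC$(p)$ is invertible, so every forgery has $Q=P$. Thus $(X',Y,Z')$ has the honest law. A forgery is specified by numbers $k_s=K(1|s)\in[0,1]$ with
$$\mathbb E\,k_S=\pi,\qquad\mathbb E\,k_S\eta_S=\pi(1-p),$$
and it has $H(X|S)=\mathbb E\,H(k_S)$. The Lagrangian of this program is concave and continuous in $k$ on a compact cube, and linear in the multipliers. The minimax theorem and the identity $\max_k[H(k)+ku]=\log(1+2^u)$ give
$$\Gamma(P)=\inf_{\lambda,\mu}\Big\{\mathbb E\log\big(1+2^{\lambda+\mu\eta_S}\big)-\pi\big(\lambda+\mu(1-p)\big)\Big\}.\tag{12}$$
So $L(W)$ equals the supremum in (6). By Theorem 2, it remains to show that $U(W)\le L(W)$ in each case.

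Let $\phi_{xz}=\mathbb P(S=(x,z),\,X\ne x)$ be the mass that a forgery flips at $(x,z)$. Compared with the honest law, the forgery changes the probability of $\{X=1,Y=y,Z'=z\}$ by
$$\Delta_z(y)=\phi_{0z}W(y|0,z)-\phi_{1z}W(y|1,z).$$
The forgery condition says that $\Delta_0(y)+\Delta_1(y)=0$ for both $y$. Hence the affine function $f(u)=\sum_y(y-u)\Delta_1(y)$ has two expressions:
$$f(u)=\phi_{01}(\eta_{01}-u)-\phi_{11}(\eta_{11}-u)=\phi_{10}(\eta_{10}-u)-\phi_{00}(\eta_{00}-u).\tag{13}$$
In particular,
$$\begin{gathered}f(\eta_{00})=\phi_{10}(\eta_{10}-\eta_{00}),\qquad f(\eta_{11})=-\phi_{01}(\eta_{11}-\eta_{01}),\\ f(0)=\Delta_1(1),\qquad f(1)=-\Delta_1(0).\end{gathered}\tag{14}$$

Given $Y=y$, the honest pair $(X,Z)$ and the forged pair $(X,Z')$ have the same marginals. Their covariances, $c_y$ and $c'_y$ respectively, satisfy
$$c'_y=c_y+\Delta_1(y)/\mathbb P(Y=y).\tag{15}$$

We also use a simple *resampling* operation. The law of a pair of bits is determined by its marginals and its covariance. Keep the second bit with probability $w$, and otherwise redraw it independently from its marginal. This preserves the marginals and multiplies the covariance by $w$.

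*Case (a).* Choose $u$ strictly between $\max_z\eta_{0z}$ and $\min_z\eta_{1z}$. By (13),
$$\sum_z\phi_{0z}(u-\eta_{0z})+\sum_z\phi_{1z}(\eta_{1z}-u)=0.\tag{16}$$
All four coefficients are positive, so every $\phi_{xz}$ is zero. Thus $\Gamma\equiv0$, and (4) gives $L(W)=U(W)=\max_PH_P(X|Y,Z)$.

*Case (b).* Take a forgery attaining $\Gamma(P)$. By (14), $f(\eta_{00})\ge0\ge f(\eta_{11})$. Since $\eta_{00}<\eta_{11}$, the affine function $f$ is nonincreasing, and so $f(0)\ge0\ge f(1)$. That is, $\Delta_1(y)\ge0$ for both $y$.

The condition on $\zeta$ gives $c_y\ge0$. So (15) yields $0\le c_y\le c'_y$. Resampling $Z'$ given $Y$ therefore gives a completion in which $Z$ is generated from $(Z',Y)$ alone. In this completion, $H(X|S,Y,Z)=H(X|S,Y)=\Gamma(P)$. Hence $\Psi(P)\le H_P(X|Y,Z)-\Gamma(P)$ for every $P$, and $U(W)\le L(W)$.

*Case (c).* The marginal laws and the hypothesis give
$$p=(1-q)\eta_{00}+q\eta_{01}\ge(1-q)\eta_{00}+q\eta_{11},$$
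$$1-p=q\eta_{10}+(1-q)\eta_{11}\le q\eta_{00}+(1-q)\eta_{11}.$$
Subtracting, $(1-2q)(\eta_{11}-\eta_{00})\ge1-2p>0$. It follows that
$$\eta_{10}\le\eta_{00}\le p<1-p\le\eta_{11}\le\eta_{01}.$$
So the numbers $v_z=\mathbb P(Y=1|Z'=z)$ satisfy $v_0\le p<1-p\le v_1$. There is then a binary channel $A(z|x)$ with $A(1|0)<A(1|1)$ and
$$\sum_zA(z|x)v_z=W(Y=1|X=x)\qquad\text{for both }x.$$
The law $\sum_xP(x)A(\cdot|x)$ and the law of $Z'$ give $v$ the same mean, so they are equal. Consequently,
$$K(x|x',z')=P(x)A(z'|x)/\mathbb P(Z'=z')$$
defines a $P$-forgery in which $X$ is generated from $Z'$ alone.

Given $Y=y$, the law of $(X,Z')$ in this forgery is proportional to $P(x)A(z'|x)\mathbb P(y|z')$. Hence $c'_y\ge0$. This time (14) gives $f(\eta_{00})\le0\le f(\eta_{11})$, so $f$ is nondecreasing and $\Delta_1(y)\le0$ for both $y$. By (15), $0\le c'_y\le c_y$.

Now draw $(X,Y,Z)$ from the honest law, and obtain $Z'$ by resampling $Z$ given $Y$. Then draw $X'$ from its law given $(Y,Z')$. The forgery satisfies $X-(Y,Z')-X'$, so this construction is a completion of it. Since $S$ is generated from $(Y,Z)$ alone, $\Psi(P)=0$. Thus $0\le L(W)\le U(W)=0$.

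*The last assertion.* The interval spanned by $\eta_{00},\eta_{01}$ contains $p$, and the one spanned by $\eta_{10},\eta_{11}$ contains $1-p$. If (a) fails, the two intervals intersect. So there are probability vectors $(w_{0z})_z$ and $(w_{1z})_z$ with $\sum_zw_{0z}\eta_{0z}=\sum_zw_{1z}\eta_{1z}$.

For $0<\pi<1$ and small $\varepsilon>0$, the choice $\phi_{xz}=\varepsilon w_{xz}$ is then a forgery with $H(X|S)>0$. If $\kappa>0$, the argument of Step 5 gives $H_P(X|Y,Z)\ge\kappa H_P(X|Y)$. Every maximizer of $H_P(X|Y,Z)$ therefore has $0<\pi<1$, and Corollary 1 gives the strict inequality. ∎

*Proof of Corollary 2.* Let $a=(p-r)/(1-q)$ and $b=r/q$. Then
$$(\eta_{00},\eta_{01},\eta_{10},\eta_{11})=(a,\,b,\,1-b,\,1-a),\qquad\zeta_{1y}-\zeta_{0y}=\frac{p-r}p-\frac{q-r}{1-p}.$$

Condition (a) says that $a,b<1/2$, which is $r_0<r<q/2$. The function $H_P(X|Y,Z)$ is concave and symmetric in $\pi$. Its maximum is therefore at $\pi=1/2$, where it equals $H(N_Y,N_Z)-H(N_Y\oplus N_Z)$. This proves part 1.

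Condition (c) says that $a+b\ge1$, which is $r\ge r_Z$. This proves part 3.

For part 2, we may assume $a+b<1$, since otherwise (c) holds. Then $\eta_{0z}<\eta_{1z}$ for both $z$. Also $b\ge1/2$, so $a<1/2$ and $\eta_{00}<\eta_{11}$. The condition on $\zeta$ is equivalent to $r\le r_Y$. Hence (b) holds.

Finally, $q>2p$ gives $r_0<0$ and $r\le p<q/2$. If $q\le p$ and $2p+q<1$, then $r_0<0$ and $r\le p\le r_Y$. ∎

*Proof of Corollary 3.* Here $a=p\theta/(1-q)<1/2$ and $b=p(1-\theta)/q$. So (a) holds exactly when $\theta>p$. Since $\kappa=1$ and $\max_PH_P(X|Y)=H(p)$, Theorem 4 gives part 1 and the strict inequality in part 3.

Let $\theta=p$, so that $b=1/2$. Taking $u=1/2$ in (16) forces $\phi_{00}=\phi_{11}=0$. So a forgery can change the input only on the event $\{X'\ne Z'\}$. This event has probability $q$ and is independent of $X'$. Because $X\sim P$, the claimed input also has law $P$ on this event. Hence $\Gamma(P)\le qH(\pi)$.

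On the same event, $Y$ is uniform and independent of $X'$. Redrawing $X$ from $P$ there is therefore a forgery, and it attains the bound. Thus
$$\mathbb C_2=\max_\pi\,\big[H(p)+(1-q)H(\pi)-H(\pi\circledast p)\big].$$
The bracket is symmetric about $\pi=1/2$. Its second derivative is nonpositive, because $1-q\ge1-2q=(1-2p)^2$ and $(\pi\circledast p)(1-\pi\circledast p)\ge\pi(1-\pi)$. The maximum is $H(p)-q$ with $q=2p(1-p)$, which proves part 2.

For $\theta<p$, we have $q/2<r=r_Y$, so (6) applies. If $\theta=0$, then (c) holds and $\mathbb C_2=0$. Let $\theta>0$ and let $P$ be uniform. Then every pair $(s,y)$ has positive probability. If a forgery had $I(X;S|Y)=0$, we would have $J(x|s)=J(x|s,y)=J(x|y)$ for all $s$ and $y$. This would make $X$ independent of $Y$, contradicting $p<1/2$. So (5) is positive, which proves part 3.

Part 4 is proved in Appendix D. ∎

## VI. Concluding Remarks and Discussion

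We determined the 2-private commitment capacity of all finite physically degraded channels and of the BS-BC channels in Theorem 4. For these channels, each coalition has a separate cost. Bob and Eve reduce the hidden entropy to $H(X|Y,Z)$. Alice and Eve force the protocol to spend $\Gamma(P)$ of that entropy on binding. We also showed that, under 1-privacy with a non-redundant channel to Bob, messages that depend on Bob's output cannot raise the capacity.

We have not shown that $L(W)=U(W)$ for every channel. Among additive BS-BC channels, Corollary 2 leaves two ranges open:

- $r\le r_0$, which requires $2p+q\ge1$;
- $r>r_Y$ together with $r\ge q/2$, which requires $p<q\le2p$.

In these ranges we have only the bounds (4).

Our 2-privacy attack also uses Eve's outputs during the commit phase. If she can share them only afterwards, the capacity may exceed (5), and we leave its value open apart from the cases in Remark 1.

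## References

[1] M. Blum, "Coin flipping by telephone: a protocol for solving impossible problems," *ACM SIGACT News*, 1983.

[2] C. Crépeau and J. Kilian, "Achieving oblivious transfer using weakened security assumptions," in *Proc. FOCS*, 1988.

[3] A. Winter, A. C. A. Nascimento, and H. Imai, "Commitment capacity of discrete memoryless channels," in *Proc. IMA Int. Conf. Cryptography and Coding*, 2003.

[4] I. Damgård, J. Kilian, and L. Salvail, "On the (im)possibility of basing oblivious transfer and bit commitment on weakened security assumptions," in *Proc. EUROCRYPT*, 1999.

[5] C. Crépeau, R. Dowsley, and A. C. A. Nascimento, "On the commitment capacity of unfair noisy channels," *IEEE Trans. Inf. Theory*, 2020; arXiv:1905.10921.

[6] A. J. Budkuley, P. Joshi, M. Mamindlapally, and A. K. Yadav, "On reverse elastic channels and the asymmetry of commitment capacity under channel elasticity," *IEEE J. Sel. Areas Commun.*, 2022.

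[7] J. Wu, M. Hayashi, and M. Tomamichel, "String commitment from unstructured noise," arXiv:2501.00281.

[8] R. A. Chou and M. R. Bloch, "Multiuser commitment over noisy channels," *IEEE Trans. Inf. Theory*, 2025; arXiv:2411.05987.

[9] A. K. Yadav, M. Mamindlapally, and A. J. Budkuley, "Wiretapped commitment over binary channels," in *Proc. IEEE ISIT*, 2024; extended version, arXiv:2406.13608.

[10] M. Mishra, B. K. Dey, V. M. Prabhakaran, and S. N. Diggavi, "Wiretapped oblivious transfer," *IEEE Trans. Inf. Theory*, 2017.

[11] O. Shayevitz and M. Feder, "Optimal feedback communication via posterior matching," *IEEE Trans. Inf. Theory*, 2011.

[12] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, 1993.

[13] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, 1993.

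[14] H. Tyagi and S. Watanabe, "Converses for secret key agreement and secure computing," *IEEE Trans. Inf. Theory*, 2015; arXiv:1404.5715.

[15] M. Hayashi, H. Tyagi, and S. Watanabe, "Strong converse for a degraded wiretap channel via active hypothesis testing," arXiv:1410.0443.

[16] Y. Dodis, R. Ostrovsky, L. Reyzin, and A. Smith, "Fuzzy extractors: How to generate strong keys from biometrics and other noisy data," *SIAM J. Comput.*, 2008.

[17] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

## Appendix

### A. Proofs of Lemma 2 and Lemma 3

*Lemma 2.* After the commit phase, the cheater draws two independent samples $\Omega_1,\Omega_2$ from $P_{\Omega|\Sigma,M}$. Together with $M$, each sample determines an opening $(C_j,\mathbf X_j)$.

By the two hypotheses, $(\Omega_j,\Sigma,V_B)$ has the same law as $(\Omega,\Sigma,V_B)$. So each opening is accepted with probability $1-\epsilon_s$. The two openings are i.i.d. given $(\Sigma,V_B)$. By Jensen's inequality, both are accepted with probability at least $(1-\epsilon_s)^2$.

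Finally, $(C_1,C_2)$ has the same law as $(C,\hat C)$. Subtracting the probability that $C_1=C_2$ proves the lemma. ∎

*Lemma 3.* Let $\imath=\log\big(P(C|V)/P(C)\big)$. Since $-u\log u\le1$ on $[0,1]$, the negative part of $\imath$ has mean at most 1. Markov's inequality, applied to the positive part, gives
$$\mathbb P(\imath>\tau)\le\frac{I(C;V)+1}{\tau}.$$
On the complementary event,
$$\begin{aligned}\mathbb P(\hat C=C,\Lambda\le\lambda,\imath\le\tau)&\overset{(a)}{\le}2^\lambda\sum_{c,v:\ \imath\le\tau}P(c,v)\sum_\sigma\Phi(\sigma|v)P_{C|\Sigma,M}(c|\sigma,m)\\&\overset{(b)}{\le}2^{\lambda+\tau-nR}\sum_{v,\sigma}P(v)\Phi(\sigma|v)\sum_cP_{C|\Sigma,M}(c|\sigma,m)\\&=2^{\lambda+\tau-nR}.\end{aligned}$$
Here,

- (a) replaces $P(\Sigma|\Theta)$ by its upper bound $2^\lambda\Phi(\Sigma|V)$, and uses that $\Theta$ determines $(C,V)$;
- (b) uses $P(c,v)\le2^{\tau-nR}P(v)$, and that $v$ determines $m$. ∎

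### B. Proof of Lemma 4

We use two histories,
$$\mathcal H_i=(\Omega,K_B,Y^{i-1},Z^{i-1},\Sigma^{i-1}),\qquad\mathcal G_i=(\Sigma^{i-1},M_i).$$
Both increase with $i$. The history $\mathcal G_i$ determines $P_i$, and $\mathcal H_i$ determines $\mathcal G_i$ and $X_i$. Given $\mathcal G_i$, the tuple $(X_i,\Sigma_i,Y_i,Z_i)$ has law $J_{P_i}$. Given $\mathcal H_i$, it has that law conditioned on $X=X_i$.

Let $e_i(x)$ be the mean of $\ell_i$ under $J_{P_i}(\cdot|X=x)$. Put
$$\bar e_i=\sum_xP_i(x)e_i(x),\qquad g_i=e_i(X_i)-\bar e_i.$$
By (P5), $\bar e_i\le U(W)+\delta\log|\mathcal X|$. Write
$$\ell_i-\bar e_i=\big[\ell_i-e_i(X_i)\big]+\Big(1-\frac{F_i}\delta\Big)g_i+\frac{F_i}\delta\,g_i.$$

The first two terms are functions of $\mathcal H_{i+1}$. They have mean zero given $\mathcal H_i$, by the definition of $e_i$ and by (P1), respectively.

The third term is a function of $\mathcal G_{i+1}$, because by (P4) the variable $\Sigma_i$ reveals $X_i$ whenever $F_i=1$. By (P1), it has mean zero given $\mathcal G_i$.

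Each of the three terms thus forms a martingale difference sequence. The variable $\ell_i$ is a difference of two nonpositive log-probabilities on an alphabet of size $2|\mathcal S|$. Hence $\mathbb E\,\ell_i^2\le8|\mathcal S|$, and each term has second moment at most $8|\mathcal S|/\delta^2$.

By Chebyshev's inequality, each of the three sums exceeds $n\delta/3$ with probability at most $72|\mathcal S|/(n\delta^4)$. A union bound completes the proof. ∎

### C. Proof of Claim 1

For each $(x',z')$, the partial sums of
$$\mathbf 1\{X'_i=x'\}\big(\mathbf 1\{Z'_i=z'\}-W(z'|x')\big)$$
form a martingale with increments bounded by 1. This holds however the inputs are chosen. By Azuma's inequality, all the final sums are at most $n\alpha$ in absolute value, except with probability at most $2|\mathcal X||\mathcal Z|e^{-n\alpha^2/2}$.

On that event, by (11), the joint type of $(\mathbf x,\mathbf S)$ satisfies (2) to within $2\alpha$ for every $\mathbf x\in\mathcal L(\mathbf S)$. At most $2^{nH(X|S)}$ vectors $\mathbf x$ have a given joint type with $\mathbf S$. By (10), for large $n$,
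$$|\mathcal L(\mathbf S)|\le(n+1)^{|\mathcal X||\mathcal S|}\,2^{n(\gamma+\beta/2)}\le2^{n(\gamma+\beta)}.$$

This list is fixed before $G_1$ is drawn. The probability that some $t$ of its members share a value of $G_1$ is at most
$$|\mathcal L(\mathbf S)|^t\,2^{-l_1(t-1)}\le2^{n(\gamma+2\beta-t\beta)}\le2^{-n\beta}.$$
Otherwise, whatever Alice replies in (C2), fewer than $t$ members agree with her reply. These members are fixed before $G_2$ is drawn. The probability that two of them collide under $G_2$ is at most $t^22^{-n\beta}$. ∎

### D. Proof of Corollary 3, part 4

Let $\theta=p/2$ and $p\to0$, with $\pi\in(1/3,2/3)$ fixed. Then
$$a=O(p^2),\qquad qb=p+O(p^2),\qquad q(1-b)=p/2+O(p^2),\qquad b\to2/3.$$

Consider the forgery that always flips the input when $X'\ne Z'$. It has $\phi_{01}=(1-\pi)q$ and $\phi_{10}=\pi q$. The two equations $\Delta_0(y)+\Delta_1(y)=0$ then give
$$\phi_{00}=\tfrac p2(3\pi-1)+O(p^2),\qquad\phi_{11}=\tfrac p2(2-3\pi)+O(p^2).$$
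These values are feasible for small $p$. Using $H(u)=u\log(e/u)+O(u^2)$, this forgery has
$$H(X|S)=\frac p2\log\frac{2e}p-\frac p2\,d(2-3\pi\|\pi)+o(p).\tag{17}$$

We show that it is optimal up to $o(p)$. In (12), choose $(\lambda,\mu)$ so that $u_s=\lambda+\mu\eta_s$ equals $\log\big(k_s/(1-k_s)\big)$ at $s=(0,0)$ and $s=(1,1)$. Then
$$u_{00}=-\log(1/p)+O(1),\qquad u_{11}=\log(1/p)+O(1).$$
Since $u_s$ is affine in $\eta_s$ and $b\to2/3$, we get $u_{01}\to+\infty$ and $u_{10}\to-\infty$.

The value of the braces in (12) exceeds $H(X|S)$ by
$$\mathbb E\big[\log(1+2^{u_S})-k_Su_S-H(k_S)\big].$$
The terms at $(0,0)$ and $(1,1)$ vanish by the choice of $(\lambda,\mu)$. Since $k_{01}=1$ and $k_{10}=0$, the other two terms add up to
$$q\big[(1-\pi)\log(1+2^{-u_{01}})+\pi\log(1+2^{u_{10}})\big]=o(p).$$
Hence $\Gamma(P)$ is also given by the right side of (17).

On the other hand,
$$H_P(X|Y)=H(p)-p(1-2\pi)\log\frac{1-\pi}\pi+O(p^2).$$
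So the value of $H_P(X|Y)-\Gamma(P)$ at $\pi=2/5$ exceeds its value at $\pi=1/2$ by
$$p\Big[\tfrac12\,d\big(\tfrac45\big\|\tfrac25\big)-\tfrac15\log\tfrac32\Big]+o(p)=\tfrac3{10}\,p\log\tfrac43+o(p).$$
This is positive for all sufficiently small $p$. ∎
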